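# How Long Does the Iterative Proxy Update Run?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the running time of the iterative proxy update (IPU) of Tian, Nie and Li for feature-sparse PCA. With $m$ components, a covariance of rank at most $m$ needs only one sort of its diagonal. For $d$ features and rank $r>m$, put $D=m(r-m)$. We show that for $d\ge 7D$ the worst-case number of IPU iterations lies between $\lfloor d/(7D)\rfloor^{D}$ and $(100d/D)^{D+1}$. In particular, it is exponential already at rank $m+1$. The lower bound holds from the low-rank initialization and from all but an exponentially small fraction of random initializations, and it extends to the truncated power method. Deciding whether IPU selects a given feature is PSPACE-complete. In contrast, on Gaussian data with proportionally many components, every run exchanges only a bounded number of features.

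## 1 Introduction

Consider a covariance matrix $A$ on $d$ features. Feature-sparse PCA (FSPCA) looks for $m$ orthonormal directions that use the same $k$ features and explain as much variance as possible.

Tian, Nie and Li [1] showed that when $\operatorname{rank}(A)\le m$, the $k$ largest diagonal entries give an optimal support. Their procedure for this case is called Go. For higher rank they proposed IPU, which repeatedly applies the same selection rule to a rank-$m$ proxy of $A$. Their complexity bound is proportional to the number of iterations, which they observed to be below 20.

We ask how quickly this number can grow once the rank exceeds $m$. The answer is governed by the following quantity.

**Definition 1.1 (Excess dimension).** For $m$ components and rank $r\ge m$, the excess dimension is $D=m(r-m)$. It is the dimension of the set of $m$-dimensional subspaces of $\mathbb R^r$.

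The case solved by Go is $D=0$. One might expect IPU to remain fast (1) when the rank is only $m+1$, (2) when $\lambda_{m+1}(A)$ is negligible compared with $\lambda_m(A)$, or (3) when the initialization is spectral or random. We show that it can take exponentially many iterations when all three conditions hold.

**Contributions.**

1. We determine the worst-case number of iterations as $(d/D)^D$, up to a constant in the base and one additional factor of $d/D$ (Theorem 5.1). The lower bound also applies to the truncated power method.
2. We prove that predicting the support returned by IPU is PSPACE-complete, both at rank $m+1$ and for one component. From a prescribed start, even approximating its final explained variance is PSPACE-hard (Theorem 5.2).
3. We prove that on Gaussian data with proportionally many components, IPU exchanges $O(1)$ features in total, simultaneously for all initializations (Theorem 5.3).

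**Notations.** Eigenvalues are listed in decreasing order, and $A_m$ is the best rank-$m$ approximation of $A$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The all-ones vector is $\mathbf 1$, and $e_j$ is a coordinate vector.

## 2 Prior Work

**Iterative Sparse PCA.** IPU is an ascent method [1], so it improves its objective at most $\binom dk$ times. Yuan and Zhang [2] and Wang, Lu and Liu [3] prove geometric convergence of truncated iterations, up to a statistical error, from a good initialization. These results do not bound the time until the support settles. Iakovidis and Pensia [4] construct a truncated iteration that gets trapped at a poor value. We know of no published superpolynomial lower bound on the number of support changes of IPU or of the truncated power method.

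**Fixed Rank.** For fixed rank, polynomially many candidate supports suffice to solve sparse PCA [5] and FSPCA [6] exactly. Simonov et al. [7] enumerate sign conditions over orthonormal frames for PCA with outliers. Our upper bound uses this technique. The main work here is to show that a single run can visit nearly as many supports as the count permits.

**Slow Local Dynamics.** Exponential lower bounds are known for the iterative closest point method [8] and for $k$-means [9]. Predicting the $k$-means method [10] and the simplex method [11] is PSPACE-complete. Symmetric threshold networks can have exponential transients [12], and Orponen [13] used a counter inside such a network to clock a space-bounded computation. We borrow that plan.

IPU imposes two further restrictions. The weights must form a Gram matrix, and the underlying vectors must be rank-one matrices. To reach the exponent $D$, our counter must also use only one coordinate per digit.

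## 3 Problem Setup

For $A\succeq0$ and $m\le k\le d$, FSPCA is the problem

$$
\max_{W\in\mathbb R^{d\times m}}\operatorname{Tr}(W^\top AW)\quad\text{subject to}\quad W^\top W=I,\quad W\text{ has at most }k\text{ nonzero rows}.
$$

Write $A=XX^\top$, where $X$ has rows $x_1,\dots,x_d\in\mathbb R^r$. For a support $S$, let $\Sigma_S=\sum_{i\in S}x_ix_i^\top$. The best value attainable on $S$ is $f(S)=\sum_{j\le m}\lambda_j(\Sigma_S)$.

> **Algorithm 1 (IPU, [1]).** Given $W_0$, repeat for $t=0,1,\dots$ until two consecutive rankings agree.
> 1. Form the proxy $P_t=AW_t(W_t^\top AW_t)^\dagger W_t^\top A$.
> 2. Rank the features by $\operatorname{diag}(P_t)$, breaking ties by index. Let $S_{t+1}$ contain the first $k$.
> 3. Let $W_{t+1}$ consist of $m$ leading eigenvectors of $A_{S_{t+1},S_{t+1}}$, padded with zero rows.

The *low-rank initialization* $W_0=\mathrm{Go}(A_m)$ selects the $k$ largest diagonal entries of $A_m$ and takes the leading eigenvectors of that submatrix of $A_m$. The *random initialization* takes a uniformly distributed subspace.

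Let $\Theta_t$ be the orthogonal projector onto the range of $X^\top W_t$. Then $P_t=X\Theta_tX^\top$, so feature $i$ has *score* $\|\Theta_tx_i\|^2$. For $t\ge1$, this range is spanned by leading eigenvectors of $\Sigma_{S_t}$. The ascent property of [1] therefore reads

$$
f(S_{t+1})\ \ge\ \sum_{i\in S_{t+1}}\|\Theta_tx_i\|^2\ \ge\ \sum_{i\in S_t}\|\Theta_tx_i\|^2\ =\ f(S_t). \tag{3.1}
$$

The *length* of a run is the number of $t\ge1$ with $f(S_{t+1})>f(S_t)$. Let $T(d,m,r)$ be the largest length over all $k$, all $W_0$ and all $A$ of rank at most $r$. In this definition we consider runs in which $W_t^\top AW_t$ is invertible for $t\ge1$.

**Remark 3.1.** Call a run *tie-free* if every selection has a strict gap after the $k$th score, and every leading eigenspace it uses has a strict eigenvalue gap. On such a run, (3.1) shows that each change of support strictly improves $f$. The length then equals the number of iterations up to an additive constant.

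## 4 Construction Strategies

We first build a slow discrete system. We then construct a covariance on which IPU follows that system step by step. All proofs are in the appendix.

### 4.1 A Counter with One Coordinate per Digit

**Definition 4.1 (Gram network).** A Gram network has nodes $1,\dots,N$, nonzero integer vectors $a_i$ and thresholds $\theta_i\in\mathbb Z+\frac12$. Its state $z\in\{0,1\}^N$ is updated in parallel by

$$
z_i^{t+1}=1\iff\langle a_i,v(z^t)\rangle>\theta_i,\qquad v(z)=\sum_jz_ja_j .
$$

Replacing each $\theta_i$ by $\langle a_i,v(\mathbf 1)\rangle-\theta_i$ turns every trajectory $z^t$ into $\mathbf 1-z^t$. We call this *complementing* the network.

**Lemma 4.1 (Counter).** For integers $D,h,b\ge1$ there is an explicit Gram network with $3h(D-1)+b$ nodes whose numbers have $O(D\log(h+b))$ bits. Its vectors span $\mathbb R^D$, and each is supported on at most two consecutive coordinates. Its trajectory from the zero state has the following properties.

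1. The state changes at each of the first $bh^{D-1}$ steps.
2. There are $b$ distinguished nodes, and those that are on always form an initial segment. Its size makes exactly $h^{D-1}$ sweeps through $0,1,\dots,b$, advancing at every step of a sweep. At all other times its size is $0$ or $b$.

### 4.2 Embedding a Network in a Covariance

We use $m$ long *anchor* features to hold the leading subspace near a coordinate subspace. The small tilt of the subspace is an $m\times(r-m)$ matrix. Selecting a feature $(p,q)$ adds a multiple of $pq^\top$ to the tilt. To first order, the score of that feature changes by the inner product of $pq^\top$ with the tilt. This gives the update rule of Definition 4.1.

The construction also handles the truncated power method [2]. That method keeps the $k$ entries of $Aw$ of largest magnitude and normalizes the result.

**Theorem 4.1 (Embedding).** Consider a Gram network whose vectors are rank-one matrices $a_i\in\mathbb Z^{m\times(r-m)}$. Let $z^0=\mathbf 1,z^1,\dots$ be its trajectory, and let $\eta\in(0,1)$ be rational.

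In polynomial time one can construct a rational $A\succeq0$ of order $m+2N$ and rank at most $r$, with $\lambda_{m+1}(A)\le\eta\lambda_m(A)$. For $k=m+N$ there are supports $S(z)$, containing feature $i\le N$ exactly when $z_i=1$, such that:

1. From the low-rank initialization, IPU is tie-free and $S_t=S(z^{t+1})$.
2. From the random initialization, with probability at least $1-\eta$, IPU is tie-free and $S_t=S(z^{t-1})$.
3. If $m=1$, the truncated power method started at the leading eigenvector of $A$ selects $S(z^t)$ at step $t$.

## 5 Theoretical Justification

### 5.1 Worst-Case Number of Iterations

**Theorem 5.1.** Let $1\le m<r$, $D=m(r-m)$ and $d\ge7D$. Then

$$
\left\lfloor\frac d{7D}\right\rfloor^{D}\ \le\ T(d,m,r)\ \le\ \left(\frac{100\,d}{D}\right)^{D+1}.
$$

The lower bound is witnessed by a rational matrix of rank $r$ and polynomial bit size with $\lambda_{m+1}(A)\le2^{-d}\lambda_m(A)$. It holds from the low-rank initialization, and with probability at least $1-2^{-d}$ from the random initialization. For $m=1$, it also bounds from below the number of support changes of the truncated power method started at the leading eigenvector.

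**Remark 5.1.** For fixed $m$ and $r$, the worst case lies between $\Omega(d^D)$ and $O(d^{D+1})$. For $D\ge\log_2d$, the extra factor can be absorbed into the base, and $T(d,m,r)=(\Theta(d/D))^D$.

Taking $d=14D$ gives the following corollary.

**Corollary 5.1.** If $14$ divides $d$, IPU can take $2^{d/14}$ iterations on a covariance of rank $m+1$. The same number is possible with one component, for both IPU and the truncated power method.

### 5.2 Computational Complexity

A long run does not by itself rule out a shortcut to its result. The next theorem does, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 5.2.**

1. Given rational $A\succeq0$, integers $m,k$ and a feature $i$, with the promise that the run from $\mathrm{Go}(A_m)$ is tie-free, it is PSPACE-complete to decide whether $i$ belongs to the final support. This remains true when $\operatorname{rank}(A)=m+1$, and also when $m=1$.
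2. Let $m=1$, and let $W_0$ and a binary integer $\Gamma\ge1$ be part of the input. It is PSPACE-hard to approximate $\lim_tf(S_t)$ within a factor $\Gamma$.

**Remark 5.2.** In both families of part 1, deciding whether the global optimum reaches a given rational value is in NP. Indeed, $f(S)$ is either one eigenvalue, or a trace minus one eigenvalue. Unless $\mathrm{NP}=\mathrm{PSPACE}$, predicting IPU is thus harder than this decision problem.

### 5.3 Gaussian Data

One of the test models in [1] is $A=XX^\top$ with Gaussian $X$. When the number of components is proportional to $d$, IPU hardly moves on this model.

**Theorem 5.3.** Fix $\alpha\in(0,1)$. Let $X\in\mathbb R^{d\times r}$ have independent standard Gaussian entries, and suppose that

$$
\alpha d\le m\le k\le d,\qquad m+\alpha d\le r\le d/\alpha .
$$

There are $c,C>0$, depending only on $\alpha$, such that with probability at least $1-Ce^{-cd}$, every run of IPU on $XX^\top$ satisfies

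$$
\sum_{t\ge1}|S_{t+1}\setminus S_t|\le C .
$$

**Remark 5.3.** The initialization may depend on the data. Whatever support IPU selects first, it keeps all but $C$ of those features. Fast termination in this regime is therefore no evidence of a good support.

## 6 Discussion

### 6.1 On Stopping by Tolerance

The instances of Theorem 5.1 use polynomially many bits, and their objective changes very little. A rule that stops when progress is small would end these runs at once. Such a rule can, however, miss a large later improvement. In the proof of Theorem 5.2(2), the objective stays almost constant during an arbitrary polynomial-space computation. It then grows by a factor greater than $\Gamma$ if the computation accepts.

### 6.2 On the Diagonal Shift

The authors of [1] recommend adding a small multiple of the identity to $A$. Our runs from the low-rank initialization are finite and tie-free, and all the matrices $W_t^\top AW_t$ are invertible. By continuity, their supports are unchanged by sufficiently small positive semidefinite perturbations. Since $A$ can be rescaled, no fixed shift removes the lower bound.

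## 7 Conclusion

The worst-case length of IPU is governed by $m(r-m)$. A single dimension of rank beyond the case solved by Go is enough for exponentially long runs and for arbitrary polynomial-space computation. Two questions remain open: whether the exponent $D+1$ in the upper bound can be lowered, and whether some fixed point of IPU can be found in polynomial time by other means.

# Appendix

## A Proof of Lemma 4.1

**Construction.** Digit $j$ has nodes $(j,1),\dots,(j,n_j)$, where $n_j=3h$ for $j<D$ and $n_D=b$. The nodes of digit $D$ are the distinguished ones. Put $n=\max\{3h,b\}$ and $K=2(n+2)$. Define

$$
o(c)=\begin{cases}-n,&c\equiv0\pmod3,\\ 1,&c\equiv1\pmod 3,\\ 2,&c\equiv2\pmod 3,\end{cases}\qquad\qquad\beta_i=o(i)-o(i-1).
$$

The vectors are

$$
a_{j,i}=K^{D-j}e_j+\beta_iK^{D-j-1}e_{j+1}\quad(j<D),\qquad a_{D,i}=e_D .
$$

They span $\mathbb R^D$ by triangularity.

Call a state *regular* if, in each digit $j$, the nodes that are on are the first $c_j$. For such a state, set $u_1=c_1+1$ and $u_j=c_j+o(c_{j-1})$ for $j\ge2$. Telescoping the $\beta_i$ gives

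$$
v_1=K^{D-1}(u_1-1),\qquad v_j=K^{D-j}(u_j+n)\quad(j\ge2).
$$

For $j<D$, the inner product $\langle a_{j,i},v\rangle$ therefore equals $K^{2(D-j-1)}(K^2u_j+\beta_iu_{j+1})$ plus an integer independent of the state. Choose half-integer thresholds so that node $(D,i)$ is on at the next step exactly when $u_D\ge i$, and node $(j,i)$ with $j<D$ exactly when

$$
K^2(u_j-i)+\beta_iu_{j+1}\ \ge\ t_{j,i},\qquad t_{j,i}=\begin{cases}n_{j+1}+1,&i\equiv2\pmod3,\\-(n+2)^2,&\text{otherwise.}\end{cases}
$$

All these numbers have $O(D\log K)$ bits.

**Update rules.** Since $|\beta_i|,|u_j|\le n+2$, we have $|\beta_iu_{j+1}-t_{j,i}|<K^2$. Thus node $(j,i)$ is on at the next step if $i<u_j$, and off if $i>u_j$. If $i=u_j$, it is on unless $j<D$, $i\equiv2$ and $u_{j+1}\le n_{j+1}$. In particular, the next state is regular.

Define the *mode* of digit $j\ge2$ as $c_{j-1}\bmod3$. Digit 1 is always in mode 1. We obtain three rules.

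- In mode 0, $c_j$ becomes $0$.
- In mode 1, $c_j$ becomes $\min\{c_j+1,n_j\}$, except that it *waits*, keeping its value, if $j<D$, $c_j\equiv1$ and $c_{j+1}<n_{j+1}$.
- In mode 2, if $c_j=n_j$, then $c_j$ is unchanged.

Call digit $j$ *idle* if $c_j\in\{0,n_j\}$. If digit $j<D$ is idle, then digit $j+1$ is in mode 0, so it is idle at the next step.

**Trajectory.** Put $\tau_D=b$ and $\tau_j=h(\tau_{j+1}+3)$. We prove the following claim by downward induction on $j$.

> Suppose $c_1\equiv\dots\equiv c_{j-1}\equiv1$, $c_j=0$, and all later digits are idle. Then $c_j$ first reaches $n_j$ after $\tau_j$ steps. During these steps $c_1,\dots,c_{j-1}$ do not change, and digit $D$ makes $h^{D-j}$ sweeps and is otherwise idle. At the end, all digits after $j$ are idle.

As long as $c_j<n_j$, digits $1,\dots,j-1$ all wait, so digit $j$ stays in mode 1. This proves the claim for $j=D$.

For $j<D$, suppose $c_j<3h$ is a multiple of 3 and all later digits are idle. The next $\tau_{j+1}+3$ steps are as follows.

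1. One step makes $c_j\equiv1$ and $c_{j+1}=0$, and leaves the remaining digits idle.
2. By induction, $\tau_{j+1}$ steps bring $c_{j+1}$ to $n_{j+1}$.
3. Two steps bring $c_j$ to the next multiple of 3. During them, digit $j+1$ is in mode 1 and then mode 2. It therefore stays at $n_{j+1}$, and all later digits stay idle.

Repeating this $h$ times proves the claim.

Apply the claim with $j=1$. We have $\tau_1\ge bh^{D-1}$, and the state cannot be fixed before $c_1$ reaches $n_1$. After that time, $c_1$ stays at $n_1$ and every digit stays idle. Both properties follow. ∎

## B Proof of Theorem 4.1

Choose an integer $B$ at least as large as $m+2N$, $\sum_i\|a_i\|_F$ and $\max_i|\theta_i|$. Write $O^*(x)$ for a quantity of norm at most $B^{C}x$, where $C$ is an absolute constant. Put $\varepsilon=\eta^2B^{-C_0}$ for a sufficiently large absolute integer $C_0$.

**Features.** Factor $a_i=p_iq_i^\top$ over the rationals. After rescaling the two factors by reciprocal rationals, we may assume

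$$
\big|\,\|p_i\|^2-(1-2\varepsilon^2\theta_i)\,\big|\le\varepsilon^3 .
$$

This requires approximating a square root to $O(\log(1/\varepsilon))$ bits. We then have $\frac12\le\|p_i\|^2\le2$, $\|q_i\|^2\ge\frac12$ and $\sum_i\|q_i\|^2\le2B^2$.

The rows of $X$, written in $\mathbb R^m\times\mathbb R^{r-m}$, are:

- $N$ *node features* $(p_i,\varepsilon^{-2}q_i)$;
- $m$ *anchors* $(\varepsilon^{-3}e_j,0)$;
- $N$ *fillers* $((1-i\varepsilon^4)e_1,0)$, for $i=1,\dots,N$.

Let $S(z)$ contain the anchors, the node features with $z_i=1$, and the first $N-\sum_iz_i$ fillers.

For $Z\in\mathbb R^{m\times(r-m)}$, let $U(Z)$ be the column span of $\begin{pmatrix}I\\ \varepsilon^4Z^\top\end{pmatrix}$. We say that $U(Z)$ *represents* $z$ if $\|Z-v(z)\|_F\le\varepsilon$.

**Claim B.1.** Let $S$ be a set of any size that contains all anchors, and let $z$ record its node features. Then $\Sigma_S$ maps a subspace representing any state onto a subspace representing $z$. Moreover, $\lambda_{m+1}(\Sigma_S)\le\eta\lambda_m(\Sigma_S)$, and the leading $m$-dimensional eigenspace of $\Sigma_S$ represents $z$.

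*Proof.* With $v=v(z)$, we have

$$
\Sigma_S=\begin{pmatrix}\varepsilon^{-6}I+E&\varepsilon^{-2}v\\ \varepsilon^{-2}v^\top&\varepsilon^{-4}F\end{pmatrix},\qquad E,F,v=O^*(1).
$$

For $\|Z\|_F\le B+1$, multiplication gives $\Sigma_SU(Z)=U(Z')$, where

$$
Z'^\top=(v^\top+\varepsilon^2FZ^\top)(I+\varepsilon^6E+\varepsilon^8vZ^\top)^{-1}=v^\top+O^*(\varepsilon^2).
$$

This proves the first assertion.

By Brouwer's theorem, the map $Z\mapsto Z'$ has a fixed point in the ball $\|Z-v\|_F\le\varepsilon$. The corresponding subspace is invariant under $\Sigma_S$. Its eigenvalues are those of $\varepsilon^{-6}I+E+\varepsilon^2vZ^\top$, so they are at least $\varepsilon^{-6}/2$. On the other hand, interlacing gives $\lambda_{m+1}(\Sigma_S)\le\varepsilon^{-4}\|F\|$. The invariant subspace is therefore the leading one, and the eigenvalue ratio is $O^*(\varepsilon^2)\le\eta$. ∎

**Claim B.2.** Suppose the range of $\Theta$ represents $z$, and let $z'$ be the successor of $z$. Then the $k$ largest scores are those of $S(z')$, with a strict gap after the $k$th.

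*Proof.* For the subspace $U(Z)$, the score of $(p,y)$ is

$$
(p+\varepsilon^4Zy)^\top(I+\varepsilon^8ZZ^\top)^{-1}(p+\varepsilon^4Zy).
$$

Each anchor has score at least $\varepsilon^{-6}/2$. The fillers have scores $1+O^*(\varepsilon^3)$, and these are strictly decreasing because the fillers are parallel. Node feature $i$ has score

$$
\|p_i\|^2+2\varepsilon^2p_i^\top Zq_i+O^*(\varepsilon^4)=1+2\varepsilon^2\big(\langle a_i,v(z)\rangle-\theta_i\big)+O^*(\varepsilon^3).
$$

Since $|\langle a_i,v(z)\rangle-\theta_i|\ge\frac12$, this feature ranks above every filler if $z_i'=1$, and below every filler otherwise. ∎

Together, the claims show that IPU moves from $S(z)$ to $S(z')$ without ties. Claim B.1 with $S=\{1,\dots,d\}$ gives the eigenvalue gap of $A$. It remains to treat the three starts.

**Low-rank initialization.** We have $A_m=X\Theta X^\top$, where $\Theta$ projects onto the leading eigenspace of $X^\top X$. This eigenspace represents $\mathbf 1=z^0$. Hence Go selects $S=S(z^1)$.

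Its output $W_0$ spans the range of $X\Theta$ after the rows outside $S$ are set to zero. Thus the range of $X^\top W_0$ is $\Sigma_S\operatorname{range}(\Theta)$, which represents $z^1$. It follows that $S_1=S(z^2)$.

**Random initialization.** Generate the span of $W_0$ from $m$ independent standard Gaussian vectors, and let $g$ be the first. The initial score of feature $i$ is at least $(Ag)_i^2/\|X^\top g\|^2$.

Put $\delta=\sqrt\varepsilon$. The variable $(Ag)_i$ is Gaussian with standard deviation at least $A_{ii}$. Hence $|(Ag)_i|\ge\delta A_{ii}$ with probability at least $1-\delta$. By Markov's inequality, $\|X^\top g\|^2\le\operatorname{Tr}(A)/\delta$ with probability at least $1-\delta$.

Now $\operatorname{Tr}(A)\le2m\varepsilon^{-6}$, and $A_{ii}\ge\varepsilon^{-4}/2$ for each of the $k$ anchors and node features. With probability at least $1-(k+1)\delta\ge1-\eta$, all their scores are at least

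$$
\frac{\delta^3\varepsilon^{-8}/4}{2m\varepsilon^{-6}}=\frac1{8m\sqrt\varepsilon}>1 .
$$

Fillers have score at most 1, so $S_1=S(\mathbf 1)=S(z^0)$.

**Truncated power method.** Put $y=X^\top w$. Ranking by $|(Aw)_i|=|\langle x_i,y\rangle|$ is the same as ranking by the scores for the line through $y$. After truncation to $S$, the next $y$ is proportional to $\Sigma_Sy$. The initial line represents $z^0$, and the two claims give part 3 by induction. ∎

## C Proof of Theorem 5.1

**Lower bound.** Apply Lemma 4.1 with $h=\lfloor d/(7D)\rfloor$ and $b=3h$, so that $N=3hD$. Complement the network, so that its long trajectory starts at $\mathbf 1$.

Identify $\mathbb R^D$ with $\mathbb R^{m\times(r-m)}$ by reading the rows alternately from left to right and from right to left. Consecutive coordinates then share a row or a column. Every vector of the network is therefore a rank-one matrix.

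Apply Theorem 4.1 with $\eta=2^{-d}$. It uses $m+6hD\le7hD\le d$ features. Add zero features to reach $d$. They have score zero and affect no step of Appendix B. The rank is exactly $r$, because the $a_i$ span $\mathbb R^D$ and hence the $q_i$ span $\mathbb R^{r-m}$.

The network changes state at each of its first $3h^D$ steps. Each of the three runs skips at most two of these steps, so it changes support at least $3h^D-2\ge h^D$ times. For IPU, every change is a strict improvement by Remark 3.1. The anchors make $W_t^\top AW_t$ invertible.

**Upper bound.** We use the following result.

**Lemma C.1 ([14]).** Let $\mathcal V\subset\mathbb R^n$ be an algebraic set of real dimension $n'$, defined by polynomials of degree at most 2. Any $d$ polynomials of degree at most 2 realize at most

$$
2\cdot3^{n-1}\sum_{j=0}^{n'}\binom dj4^j
$$

sign vectors in $\{-,0,+\}^d$ on $\mathcal V$.

Put $s=\min\{m,r-m\}$ and

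$$
\mathcal Q=\{Q\in\mathbb R^{r\times s}:Q^\top Q=I,\ Q_{ij}=0\text{ for }i<j\}.
$$

Every $s$-dimensional subspace has a basis in $\mathcal Q$, obtained by rotating an orthonormal basis until its top square block is lower triangular. If the columns are chosen from last to first, each ranges over a sphere of dimension $r-s$. Thus $\dim\mathcal Q=s(r-s)=D$.

Represent a rank-$m$ projector by a basis $Q\in\mathcal Q$ of its range if $s=m$, and of its kernel otherwise. The score of feature $i$ is then $\|Q^\top x_i\|^2$ or $\|x_i\|^2-\|Q^\top x_i\|^2$, respectively.

If $\tau$ is the $k$th largest score, the signs of the $d$ differences between the scores and $\tau$ determine the selected support. These differences are quadratic polynomials on $\mathcal Q\times\mathbb R$. This set has dimension $D+1$ and lies in a space of dimension $rs+1\le2D+1$. By Lemma C.1, the number of selectable supports is at most

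$$
2\cdot9^D\left(\frac{4ed}{D+1}\right)^{D+1}\le\left(\frac{100\,d}D\right)^{D+1}.
$$

By (3.1), the supports reached by strictly improving steps are distinct. ∎

## D Proof of Theorem 5.2

**Membership.** On a tie-free run, each support determines the next. A comparison of two scores is an existential sentence over the reals of polynomial size, whose variables describe an ordered eigendecomposition and the proxy. The same holds for the initialization. Such sentences are decidable in polynomial space [15]. We can therefore simulate the run, reusing space, until the support repeats.

**Source problem.** Given a circuit $F:\{0,1\}^s\to\{0,1\}^s$, it is PSPACE-hard to decide whether the first bit of $F^{2^s}(0)$ is 1, where the exponent denotes iteration. To see this, let $F$ advance a polynomial-space machine by one step. Encode the initial configuration as $0$, and use the first bit to record acceptance. Once this bit becomes 1, it stays 1.

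Arrange $F$ in $L\ge3$ layers of copy, negation and binary AND gates, each reading only the preceding layer. Identify the input layer with the output layer $L$, so that the layers form a cycle. Gate $g$ outputs 1 exactly when

$$
\sum_{p\to g}w_{pg}z_p>\kappa_g,\qquad w_{pg}\in\{\pm1\},\quad\kappa_g\in\{-\tfrac12,\tfrac12,\tfrac32\}.
$$

**A clocked network.** Take the counter of Lemma 4.1 with $h=2$, $s+1$ digits and $b=L+1$. Let $c$ be the number of its distinguished nodes that are on. Add a node for every gate, and define

$$
\mu_g(c)=\begin{cases}1,&c\in\{0,b\},\\0,&1\le c\le L\text{ and }g\text{ lies in layer }c,\\3,&\text{otherwise.}\end{cases}
$$

Let $M$ be the number of wires plus two. Add the following coordinates, in which all unspecified entries are zero.

- For each wire $p\to g$, one coordinate in which $a_p$ has entry $1$ and $a_g$ has entry $w_{pg}$.
- For each gate $g$, one coordinate in which $a_g$ has entry $2M$ and the $i$th distinguished node has entry $-M(\mu_g(i)-\mu_g(i-1))$.
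- One *signal coordinate*, in which the first output gate $g_*$ has entry $1$.

Let $\Lambda$ be the sum, over all nodes, of the norms of these new parts. They contribute at most $\Lambda^2$ in absolute value to any $\langle a_i,v\rangle$. Multiply the original coordinates of the counter by an odd integer $R$ with $R^2>2\Lambda^2$, and multiply its thresholds by $R^2$. The thresholds remain half-integers. The original margins are now at least $R^2/2$, so the counter's trajectory is unaffected.

Set $\theta_g=2M^2+\kappa_g$. Let $\deg(g)$ count the wires at $g$, plus one if $g=g_*$. Then

$$
\langle a_g,v\rangle-\theta_g=2M^2\big(2z_g-\mu_g(c)\big)+\deg(g)z_g+\sum_{p\to g}w_{pg}z_p+\sum_{g\to p}w_{gp}z_p-\kappa_g .
$$

The terms after the first have total absolute value less than $2M^2$. There are three cases.

- If $\mu_g(c)=1$, the gate keeps its state.
- If $\mu_g(c)=3$, it turns off.
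- If $\mu_g(c)=0$, and its own layer and the next layer are off, it computes its Boolean function.

Start from the zero state. Suppose a sweep begins with layer $L$ holding $x$ and all other layers off. By induction on $c=1,\dots,L$, the step taken at counter value $c$ evaluates layer $c$ and clears every other layer. Here $L\ge3$ ensures that layer $c$ and its successor are off before the step. The sweep thus ends with layer $L$ holding $F(x)$ and all other layers off. The gates keep their states between sweeps.

There are $2^s$ sweeps. Hence $g_*$ is on in the final state if the machine accepts, and is never on otherwise.

**Part 1.** Regard all vectors as single rows, which gives $m=1$, or as single columns, which gives rank $m+1$. In either case they are rank-one matrices. Complement the network and apply Theorem 4.1 with $\eta=\frac12$. IPU stops only at a fixed state, and its final support omits $g_*$ exactly when the machine accepts. The construction takes polynomial time, and PSPACE is closed under complementation.

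**Part 2.** Apply the construction of Appendix B with $m=1$ to the uncomplemented network. Let $W_0$ be the coordinate vector of the anchor. Then $X^\top W_0$ spans $U(0)$, which represents the zero state. Keeping $k$ unchanged, add one feature $x_*$ of length $G=4\Gamma\varepsilon^{-4}$ along the signal coordinate.

While neither $g_*$ nor $x_*$ is selected, the signal row of $\Sigma_S$ is zero. The feature $x_*$ then has score zero, and the run follows the network. If the machine rejects, this continues forever, and the objective stays in $[\varepsilon^{-6},2\varepsilon^{-6}]$.

If the machine accepts, $g_*$ is eventually selected. By Claim B.1, the signal entry of $Z$ is then at least $1-\varepsilon$. The score of $x_*$ is at least $G^2\varepsilon^8/2\ge8$, while every other feature except the anchor has score below 2. Thus $x_*$ is selected next. By (3.1), the objective is from then on at least

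$$
G^2>\Gamma^2\cdot2\varepsilon^{-6}.
$$

An approximation within a factor $\Gamma$ distinguishes the two cases. ∎

## E Proof of Theorem 5.3

We show that exchanging $\ell$ features changes $f$ by $O(\sqrt\ell)$, while an IPU step that exchanges $\ell$ features gains $\Omega(\ell)$. The second estimate uses anti-concentration, as in smoothed analysis [8].

Rescale the entries of $X$ to have variance $1/r$. Constants depend only on $\alpha$, and we may assume that $d$ is large. The standard Gaussian norm bound gives $\|X\|\le K:=2+\alpha^{-1/2}$ with probability at least $1-e^{-r/2}$. All bad events below are intersected with this event. Almost surely, every $\Sigma_S$ with $|S|=k$ has a unique leading $m$-dimensional eigenspace.

Fix supports $S,S'$ with $\ell=|S'\setminus S|\ge1$, and let $\Theta$ be the leading projector of $\Sigma_S$.

**Step 1: nearby supports have nearby values.** Condition on the rows in $S\cap S'$. For $Y\in\mathbb R^{\ell\times r}$, let $\varphi(Y)$ be the sum of the $m$ largest eigenvalues of $\Sigma_{S\cap S'}+Y^\top Y$. If $\|Y\|,\|Y'\|\le K$, bounding the change by the nuclear norm gives

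$$
|\varphi(Y)-\varphi(Y')|\le(\|Y\|_F+\|Y'\|_F)\|Y-Y'\|_F\le2K\sqrt\ell\,\|Y-Y'\|_F .
$$

Extend $\varphi$ from this set to all $Y$ with the same Lipschitz constant. On $\{\|X\|\le K\}$, the quantity $f(S')-f(S)$ equals the difference of the extension at two independent, identically distributed Gaussian matrices. This difference has mean zero. By Gaussian concentration, it exceeds $u$ with probability at most $\exp(-ru^2/(16K^2\ell))$. For a suitable $C_1$, except with probability $8^{-d}$,

$$
f(S')-f(S)\le C_1\sqrt\ell. \tag{E.1}
$$

**Step 2: the gain from refitting.** Let $E$ be an orthonormal basis of the range of $\Theta$, and put $\Sigma=\Sigma_{S'}$. The matrix $\Sigma E(E^\top\Sigma E)^\dagger E^\top\Sigma$ has rank at most $m$ and lies between $0$ and $\Sigma$. Its trace is therefore at most $f(S')$.

Split this trace between the range and the kernel of $\Theta$. The columns of $E^\top\Sigma$ lie in the range of $E^\top\Sigma E$, and $\|E^\top\Sigma E\|\le K^2$. Hence

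$$
f(S')\ge\operatorname{Tr}(\Theta\Sigma)+K^{-2}\|(I-\Theta)\Sigma\Theta\|_F^2. \tag{E.2}
$$

**Step 3: the last term is not small.** Condition on the rows in $S$. In orthonormal bases of the kernel and range of $\Theta$, the block $(I-\Theta)\Sigma\Theta$ has the form $U^\top V-M_0$. Here $M_0$ is fixed, while $U\in\mathbb R^{\ell\times(r-m)}$ and $V\in\mathbb R^{\ell\times m}$ have independent $\mathcal N(0,1/r)$ entries.

For $g\sim\mathcal N(0,I_n/r)$ and any $a$, multiplying the maximal density by the volume of a ball gives

$$
\Pr\big(\|g-a\|\le\delta\sqrt{n/r}\big)\le(\sqrt e\,\delta)^n. \tag{E.3}
$$

Let $U_0$ consist of the first $\ell'=\min\{\ell,\lfloor(r-m)/2\rfloor\}$ rows of $U$. Note that $\ell'\ge\alpha\ell/3$. Take a $(\delta/K)$-net of the unit sphere of $\mathbb R^{\ell'}$ with at most $(3K/\delta)^{\ell'}$ points. If $\|U_0\|\le K$ and $\sigma_{\ell'}(U_0)<\delta$, then some net point $y$ has $\|U_0^\top y\|\le2\delta$. By (E.3), this has probability at most

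$$
(3K/\delta)^{(r-m)/2}(4\delta/\alpha)^{r-m}\le8^{-d}
$$

for a sufficiently small constant $\delta$.

Now condition also on $U$, with $\sigma_{\ell'}(U)\ge\sigma_{\ell'}(U_0)\ge\delta$. Restricting to its first $\ell'$ singular directions gives

$$
\|U^\top V-M_0\|_F\ge\delta\|V'-M'\|_F,
$$

where $M'$ is fixed and $V'\in\mathbb R^{\ell'\times m}$ has independent $\mathcal N(0,1/r)$ entries. Apply (E.3) again, decreasing $\delta$ if necessary so that $(\sqrt e\,\delta)^m\le8^{-d}$. Except with total probability $2\cdot8^{-d}$,

$$
\|(I-\Theta)\Sigma\Theta\|_F^2\ge\delta^4\ell'm/r\ge c_1K^2\ell \tag{E.4}
$$

for a constant $c_1>0$.

**Step 4: summing along a run.** There are at most $4^d$ pairs of supports. Thus (E.1), (E.2) and (E.4) hold for all of them with probability at least $1-e^{-r/2}-3\cdot2^{-d}$.

For an IPU step, (3.1) gives $\operatorname{Tr}(\Theta_t\Sigma_{S_{t+1}})\ge f(S_t)$. Therefore

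$$
f(S_{t+1})-f(S_t)\ge c_1|S_{t+1}\setminus S_t| .
$$

Let $J$ be the total number of exchanges between $S_1$ and any later support $S_t$. Since $|S_t\setminus S_1|\le J$, we obtain

$$
c_1J\le f(S_t)-f(S_1)\le C_1\sqrt J .
$$

Hence $J\le(C_1/c_1)^2$. ∎
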